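# Sharp Worst-Case Size of Attentional Neural Operators in Convex Stackelberg Games with Deterministic Leader Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Attentional neural operators can approximate the follower's best response in a dynamic Stackelberg game, uniformly on compact sets of leader controls. We determine how large they must be when the leader's controls are bounded and deterministic, in the worst case over games with affine dynamics and a strongly convex follower. On $\alpha$-Hölder controls, $0<\alpha\le1$, the size needed for accuracy $\varepsilon$ is $\exp(\Theta(\varepsilon^{-2/(1+\alpha)}))$. The lower bound holds in a single game with a scalar state, for every encoder, basis and activation. The upper bound holds in every game of the class with a super-expressive activation, and improves the exponent $2/\alpha$ given by covering arguments. For scalar leader controls, we also show that polynomial size is possible in all these games exactly when the control set has finite box dimension. On Haar ellipsoids with decay $e^{-ri}$, the worst-case size is $\exp((2/r+o(1))\log^2(1/\varepsilon))$.

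## 1. Introduction

In a dynamic Stackelberg game, a leader announces a control $u$, and a follower answers with the control $a=U^\star(u)$ that minimizes its own expected cost. Both act on a state
$$dX_t=f(X_t,u_t,a_t)\,dt+\sigma(X_t,u_t,a_t)\,dW_t .$$

The operator $U^\star$ is rarely explicit. Alvarez, Ekren, Kratsios and Yang (2024), henceforth [AEKY], showed that it is $1/2$-Hölder when the follower's Hamiltonian is strongly convex. They then approximated it on any compact set $\mathcal K$ by an *attentional neural operator*, which stores one response for each point of a net of $\mathcal K$. They obtained better rates by assuming that the basis coefficients of both $u$ and $U^\star(u)$ decay exponentially, and asked for games whose best response can be approximated efficiently.

This paper finds how far these rates can be improved over the convex class (Assumption 1), for bounded deterministic leader controls. General lower bounds for operator learning do not settle the question. Their hard operators need not be best responses of any game, and bounds based on counting weights fail for the super-expressive activation used in [AEKY].

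Our first result (Theorem 3) concerns the $\alpha$-Hölder controls of [AEKY, Example 3]. A net of radius $\varepsilon^2$ for this set has $\exp(\Theta(\varepsilon^{-2/\alpha}))$ points. We show that the true worst-case size is
$$\exp\big(\Theta(\varepsilon^{-2/(1+\alpha)})\big),$$
with no logarithmic gap in the exponent. For Lipschitz controls, $e^{C/\varepsilon^2}$ can thus be improved to $e^{C/\varepsilon}$, and no further. The upper bound uses the super-expressive activation. The lower bound applies to every model whose outputs lie in a finite-dimensional space of processes.

On smaller sets of scalar controls, storing a net is essentially optimal in the worst case. Polynomial size for all convex games is equivalent to finite box dimension (Theorem 5). On exponential Haar ellipsoids, the net gives the exact leading constant in the exponent (Theorem 6). In particular, exponential decay of the inputs alone does not give polynomial rates.

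The main technical result (Theorem 7) bounds the regularity of the follower's optimal control in time and in the noise. It allows a controlled, degenerate volatility and a cost that is not differentiable in the follower's action.

**Organization of Paper.** Sections 2 and 3 cover related work and the setting. Section 4 states the results, and Section 5 outlines their proofs. Section 6 constructs the games that attain the bounds. Full proofs are in Appendix A.

## 2. Related Literature

**Neural Operators in Stochastic Analysis.** The closest work is [AEKY], whose statements we cite by their arXiv numbering. Polynomial rates are known for structured families of BSDEs and 2BSDEs (Furuya and Kratsios, 2024; Furuya et al., 2025). Kratsios, Livieri and Schmocker (2026) obtain best $N$-term rates for individual processes that are Malliavin regular and compressible in a Haar–Hermite system. Here the regularity is derived from the game, and one space must serve all best responses.

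**Lower Bounds in Operator Learning.** Lanthaler and Stuart (2023) prove exponential lower bounds for ReLU architectures on general $C^r$ or Lipschitz operators. Lanthaler (2024) proves such bounds for the number of bits. With super-expressive activations, polynomially many weights suffice when inputs and outputs have algebraically decaying expansions (Schwab, Stein and Zech, 2023).

Bounding the error of a linear decoder by the widths of the output set is standard (Lanthaler, Mishra and Karniadakis, 2022). Kleikamp, Lazar and Muñoz (2026) study slow width decay in parametric optimal control. Our use of many almost orthogonal sinusoids follows the idea of Barron (1993). We realize such a family as the best responses of one convex game, and prove a matching upper bound for all convex games.

**Regularity of Optimal Controls.** Reisinger, Stockinger and Zhang (2020) prove $1/2$-Hölder time regularity for linear-convex problems with *uncontrolled* volatility, building on Zhang (2004). With controlled volatility, de Feo, Święch and Wessels (2023) prove $C^{1,1}$ regularity of the value function, and Li and Yu (2025) study Malliavin derivatives for costs with bounded second derivatives. Our Hessian inequality (A.1) is related to the classical comparison between the value function and the second-order adjoint process (Yong and Zhou, 1999, Chapter 5). Weighting the Malliavin derivative by Haar levels comes from Da Prato, Malliavin and Nualart (1992).

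## Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the norm of $L^2(\Omega\times[0,1])$. The covering number $\mathcal N(\mathcal K,\delta)$ is the least number of closed $\|\cdot\|$-balls of radius $\delta$, centred in $\mathcal K$, that cover $\mathcal K$. Constants $c,C>0$ may change between lines. They depend only on the dimensions, the constants in Assumption 1, and any parameters fixed in the statement at hand.

## 3. Preliminaries

### 3.1 Predictable Processes

Let $W$ be a $d$-dimensional Brownian motion on $[0,1]$, with augmented filtration $(\mathcal F_t)$. Let $\mathcal U_0$ and $\mathcal U_1$ be the spaces of square-integrable predictable processes with values in $\mathbb R^{d_0}$ and $\mathbb R^{d_1}$. Let $\mathcal D\subset\mathcal U_0$ consist of the deterministic controls with values in $[-1,1]^{d_0}$. For $0<\alpha\le1$, put
$$\mathcal K_\alpha=\{u\in\mathcal D:\ |u_s-u_t|\le|s-t|^\alpha\text{ for all }s,t\}.$$

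Let $\Pi_j$ denote averaging in time over the dyadic intervals of length $2^{-j}$. Split the Haar basis of $L^2([0,1];\mathbb R^d)$ into levels. Level $0$ spans the range of $\Pi_0$, and level $j\ge1$ spans the range of $\Pi_j-\Pi_{j-1}$. Level $j$ has at most $d2^j$ elements.

The variables $G_e=\int_0^1e\cdot dW$, for $e$ in this basis, are independent standard Gaussians. For a finitely supported multi-index $\nu=(\nu_e)$, put
$$H_\nu=\prod_e h_{\nu_e}(G_e),\qquad |\nu|_j=\sum_{e\text{ in level }j}\nu_e,$$
where the $h_k$ are the normalized Hermite polynomials. The $H_\nu$ form an orthonormal basis of $L^2(\mathcal F_1)$. Every $a\in\mathcal U_1$ therefore has an expansion $a_t=\sum_\nu a_\nu(t)H_\nu$ with deterministic coefficients $a_\nu$.

### 3.2 The Dynamic Stackelberg Game

The state lies in $\mathbb R^{d_X}$ and starts at a deterministic point $X_0$. The follower minimizes
$$J(u,a)=\mathbb E\Big[\int_0^1L(X_t,u_t,a_t)\,dt+g(X_1)\Big]$$
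over $a\in\mathcal U_1$. The leader's cost does not affect the best response, so we leave it unspecified.

**Assumption 1 (Convex Games).** There are $K,\kappa>0$ such that $|X_0|\le K$ and the following hold for $u,v\in[-1,1]^{d_0}$.

1. The drift and the columns of $\sigma$ are affine in $(x,a)$:
$$f=A^0(u)x+B^0(u)a+f(0,u,0),\qquad \sigma^i=A^i(u)x+B^i(u)a+\sigma^i(0,u,0).$$
All these coefficients are bounded by $K$ and are $K$-Lipschitz in $u$.
2. The functions $g$ and $(x,a)\mapsto L(x,u,a)-\frac\kappa2|a|^2$ are convex. The gradients $\nabla g$ and $\nabla_xL$ exist and are $K$-Lipschitz in $(x,a)$.
3. We have $0\le L,g\le K(1+|x|^2+|a|^2)$ and
$$|L(x,u,a)-L(x,v,a)|\le K(1+|x|^2+|a|^2)\,|u-v|.$$

This is the convexity structure of [AEKY, Proposition 13]. Indeed, convexity of the Hamiltonian for both signs of the adjoint variables forces affine dynamics. That proposition also asks for $L$ to be globally Lipschitz, which is incompatible with strong convexity on $\mathbb R^{d_1}$. We allow quadratic growth instead, as the linear-quadratic examples in [AEKY] require.

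For $u\in\mathcal D$, the functional $J(u,\cdot)$ is continuous and strongly convex. It has a unique minimizer $U^\star(u)$, and
$$J(u,a)-J(u,U^\star(u))\ge\tfrac\kappa2\|a-U^\star(u)\|^2.\tag{1}$$

### 3.3 Neural Operators

An attentional neural operator [AEKY, Definition 6] has the form
$$\hat U(u)=\sum_{n=1}^N\operatorname{softmax}\big(\mathcal W(\mathcal Eu)\big)_n\sum_{q=1}^Q\mathcal V_{n,q}(\mathcal Eu)\,V^{(n,q)}.\tag{2}$$
The encoder $\mathcal E$ returns finitely many coordinates in an orthonormal basis of $\mathcal U_0$. The maps $\mathcal W,\mathcal V$ are multilayer perceptrons (MLPs). The *values* $V^{(n,q)}$ belong to an orthonormal basis of $\mathcal U_1$. That definition permits any basis, although [AEKY] later fix one. We keep the choice free.

The *size* of $\hat U$ is $NQ$ plus the number of non-zero parameters of the MLPs. The *super-expressive activation* is that of Zhang, Shen and Yang (2022): a triangle wave on $[0,\infty)$ and $t/(1+|t|)$ for $t<0$. As in [AEKY, Example 7], any neuron may use the identity instead.

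**Definition 2 (Rank and Size).** Let $\mathfrak G$ be a convex game and let $\mathcal K\subset\mathcal D$.

- $\operatorname{rk}_\varepsilon(\mathfrak G,\mathcal K)$ is the least dimension of a subspace of $\mathcal U_1$ within distance $\varepsilon$ of every $U^\star(u)$, $u\in\mathcal K$.
- $\operatorname{size}_\varepsilon(\mathfrak G,\mathcal K)$ is the least size of an operator (2) with the super-expressive activation such that $\sup_{u\in\mathcal K}\|\hat U(u)-U^\star(u)\|\le\varepsilon$.

The range of (2) lies in the span of its values. So any such operator with error at most $\varepsilon$ has $NQ\ge\operatorname{rk}_\varepsilon$, whatever its activation. In particular, $\operatorname{rk}_\varepsilon\le\operatorname{size}_\varepsilon$.

## 4. Main Results

**Theorem 3 (Sharp Size on Hölder Controls).**

(i) *For every convex game $\mathfrak G$, every $0<\alpha\le1$ and every $0<\varepsilon\le1$,*
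$$\operatorname{size}_\varepsilon(\mathfrak G,\mathcal K_\alpha)\le\exp\big(C\varepsilon^{-2/(1+\alpha)}\big).$$
*The encoder and the values depend on the game only through $K$, $\kappa$ and the dimensions.*

(ii) *There are a convex game $\mathfrak G_1$, with $d=d_X=d_0=1$ and $d_1=2$, and absolute constants $c,\varepsilon_0>0$ such that, for all $0<\alpha\le1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\operatorname{rk}_\varepsilon(\mathfrak G_1,\mathcal K_\alpha)\ge\exp\big(c\,\varepsilon^{-2/(1+\alpha)}\big).$$

Thus the Kolmogorov $n$-width of $U^\star(\mathcal K_\alpha)$ is $O((\log n)^{-(1+\alpha)/2})$ in every convex game, and it has exactly this order in $\mathfrak G_1$.

The approximate equilibria of [AEKY, Theorem 8] only require the follower's cost to be nearly optimal. By (1), this is also expensive.

**Corollary 4 (Nearly Optimal Play).** *In $\mathfrak G_1$, suppose that an operator (2), with any activation, satisfies $J(u,\hat U(u))\le\min_aJ(u,a)+\delta$ for all $u\in\mathcal K_\alpha$. If $\delta$ is small enough, then $NQ\ge\exp(c\,\delta^{-1/(1+\alpha)})$.*

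### 4.1 When Polynomial Size Is Possible

In the rest of this section, $d_0=1$.

**Theorem 5 (Polynomial Rates and Box Dimension).** *For a non-empty compact set $\mathcal K\subset\mathcal D$, the following are equivalent as $\varepsilon\to0$.*

(a) *$\operatorname{size}_\varepsilon(\mathfrak G,\mathcal K)\le\varepsilon^{-O(1)}$ for every convex game $\mathfrak G$.*

(b) *$\operatorname{rk}_\varepsilon(\mathfrak G_1,\mathcal K)\le\varepsilon^{-O(1)}$.*

(c) *$\mathcal N(\mathcal K,\varepsilon)\le\varepsilon^{-O(1)}$, that is, $\mathcal K$ has finite upper box dimension.*

### 4.2 Exponential Ellipsoids

The efficient rates of [AEKY, Theorem 11] assume exponential decay of both input and output coefficients. We now keep only the condition on the inputs. Let $(\chi_i)_{i\ge1}$ be the scalar Haar basis in its usual order, so that $\sup|\chi_i|\le\sqrt i$. For $r>0$, put
$$\mathcal B_r=\Big\{\sum_i\beta_i\chi_i:\ |\beta_i|\le c_re^{-ri}\Big\},\qquad c_r=\Big(\sum_i\sqrt i\,e^{-ri}\Big)^{-1}.$$
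This choice of $c_r$ ensures that $\mathcal B_r\subset\mathcal D$.

**Theorem 6 (Sharp Constant on Ellipsoids).** *For every convex game $\mathfrak G$ and every $r>0$,*
$$\log\operatorname{size}_\varepsilon(\mathfrak G,\mathcal B_r)\le\Big(\frac2r+o(1)\Big)\log^2\frac1\varepsilon\qquad(\varepsilon\to0).$$
*There is a convex game $\mathfrak G_2$ with a scalar state such that, for every $r>0$,*
$$\log\operatorname{rk}_\varepsilon(\mathfrak G_2,\mathcal B_r)\ge\Big(\frac2r-o(1)\Big)\log^2\frac1\varepsilon.$$

## 5. Overview of Proof

Theorem 3(i) rests on the following estimate.

**Theorem 7 (Regularity of Best Responses).** *In a convex game, let $u\in\mathcal D$ be continuous, with modulus $\omega(h)=\sup_{|s-t|\le h}|u_s-u_t|$. Then $a=U^\star(u)$ satisfies $\mathbb E|a_t|^2\le C$ for almost every $t$, and*
$$\|a-\Pi_ja\|^2+\sum_\nu|\nu|_j\,\|a_\nu\|^2\le C\big(2^{-j}+\omega(2^{-j})\big)\qquad(j\ge0).\tag{3}$$
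*The constant does not depend on $u$.*

The difficulty is that a follower who controls the volatility reacts to the Hessian of its value function, and we have no modulus of continuity for that Hessian. Along the optimal path, however, the Hessian is bounded and is a submartingale up to controlled errors. This bounds its quadratic variation, which is enough for (3).

On $\mathcal K_\alpha$, estimate (3) says that Hermite degree about $\varepsilon^{-2}m^{-\alpha}$ suffices at the level with about $m$ Gaussian coordinates. The degree equals the number of coordinates when $m=\varepsilon^{-2/(1+\alpha)}$. This level dominates the count, and $e^{O(m)}$ polynomials suffice.

The lower bound uses the same scale. By placing bumps of height about $m^{-\alpha}$, the leader can send $e^{cm}$ well-separated messages. In $\mathfrak G_1$, the follower turns each bump into a change of volatility of order $m^{-\alpha/2}$. Its second action is then close to a multiple of $\lambda^{-1}\cos(\lambda X_t)$. For different messages, these actions have correlation at most $\exp(-c\lambda^2m^{-\alpha})$. Taking $\lambda^2$ of order $m^{1+\alpha}$ gives $e^{cm}$ almost orthogonal responses, each of norm about $m^{-(1+\alpha)/2}$.

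## 6. Stackelberg Games Attaining the Bounds

We need a jointly convex cost whose minimizer oscillates in $x$. Fix $\phi:[-1,1]\to\mathbb R^d$ with
$$|\phi(u)-\phi(v)|^2\le|u-v|,\qquad|\phi(u)-(1,0,\dots,0)|\le\tfrac14.\tag{4}$$
For a small absolute constant $\eta>0$, define
$$w_j(u)=j^{-2}2^{-j}+\big(2^{-j-2}-|u-2^{-j}|\big)_+,\qquad\psi(x,u)=\eta\sum_{j\ge1}w_j(u)\cos(2^jx).$$
The tent in $w_j$ lets the leader amplify the frequency $2^j$ by playing $u=2^{-j}$. The tents have disjoint supports. Hence $\sum_jw_j\le1$, $|\psi|\le\eta$, and $\psi$ is $3\eta$-Lipschitz on $\mathbb R^2$.

In Appendix A.3 we construct $R\in C^1(\mathbb R^3)$ such that $|R|$, $|\nabla R|$ and $\operatorname{Lip}(\nabla R)$ are at most $\frac12$, and
$$R(x,u,y)=-\tfrac12y^2,\quad\partial_yR(x,u,y)=-y\qquad\text{whenever }y=\psi(x,u).\tag{5}$$
Also put
$$\Lambda(u,b)=\max_{|v|\le1}\big\{|b-\phi(v)|^2-|u-v|\big\}.$$

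In the game $\mathfrak G[\phi]$, the follower's action is $a=(b,y)\in\mathbb R^d\times\mathbb R$. The state and costs are
$$dX_t=-X_t\,dt+b_t\cdot dW_t,\qquad X_0=0,\qquad g(x)=\tfrac12x^2,$$
$$L(x,u,a)=3+x^2+\Lambda(u,b)-\tfrac12|b|^2+\tfrac12y^2+R(x,u,y).$$

**Proposition 8 (An Explicit Best Response).** *The game $\mathfrak G[\phi]$ satisfies Assumption 1 with $\kappa=\frac12$. Moreover, $L$ and $\nabla_xL$ are Lipschitz in $u$, uniformly in $(x,a)$. For $u\in\mathcal D$,*
$$U^\star(u)_t=\big(\phi(u_t),\,\psi(X^u_t,u_t)\big),\qquad X_t^u=\int_0^te^{s-t}\phi(u_s)\cdot dW_s.\tag{6}$$

We use two choices of $\phi$.

- For $\mathfrak G_1$, take $d=1$ and $\phi(u)=1+\frac14\operatorname{sgn}(u)\sqrt{|u|}$. Then (4) holds, and $|\phi(u)-\phi(v)|\ge|u-v|/8$.
- For $\mathfrak G_2$, we use the fact that $([-1,1],|\cdot|^{1/2})$ has a bi-Lipschitz embedding $\iota$ into some Euclidean space (Assouad, 1983). After translating and scaling $\iota$, the map $\phi=(1,\iota)$ satisfies (4) and $|\phi(u)-\phi(v)|^2\ge c|u-v|$.

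## 7. Conclusion

On deterministic Hölder controls, best responses of convex games need far fewer values than a net of the control set would store. In the worst case they still need exponentially many, and no choice of activation or basis changes this. The cost comes from the noise. If $\sigma\equiv0$, the best response is deterministic, so Theorem 7 and Lemma A.2 below give polynomial size on $\mathcal K_\alpha$.

### Future Research

Three questions lie outside our results. First, our lower bounds pass to any larger set of leader controls, but our upper bounds require deterministic ones. Second, the encoder and values of Theorem 3(i) work with any universal activation, but we bound the size of the MLP only for the super-expressive one. Third, our lower bounds do not apply to decoders that pass the Brownian path through a network, as in Kratsios, Livieri and Schmocker (2026).

## Appendix A. Proofs

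### A.1 Proof of Theorem 7

We prove uniform estimates for a smooth discrete problem and then pass to the limit.

Let $n$ be a large power of two. Put $\tau=1/n$, $u_k=u(k\tau)$ and $\Delta_k=W_{(k+1)\tau}-W_{k\tau}$. Write $\mathbb E_k$ for expectation given $\Delta_0,\dots,\Delta_{k-1}$.

Convolve $L$ in $(x,a)$, and $g$ in $x$, with smooth probability densities supported in balls of radius $\tau$. We keep the names $L,g$ until Step 6. Assumption 1 persists with a larger $K$, independent of $\tau$. Convexity and quadratic growth give $|\nabla_{x,a}L|\le C(1+|x|+|a|)$.

The value functions of the Euler scheme are $V_n=g$ and
$$V_k(x)=\min_a\Big\{\tau L(x,u_k,a)+\mathbb EV_{k+1}\big(x+\tau f(x,u_k,a)+\sigma(x,u_k,a)\Delta_k\big)\Big\}.$$
By backward induction, the expression in braces is jointly convex and has Hessian at least $\tau\kappa I$ in $a$. The implicit function theorem then shows that $V_k$ and the minimizer are smooth, with all derivatives of polynomial growth. This justifies the differentiations under expectations below. The zero control gives $0\le V_k\le C(1+|x|^2)$, so convexity gives $|\nabla V_k|\le C(1+|x|)$.

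Let $(X^{l,x}_k,a^{l,x}_k)_{k\ge l}$ be the optimal pair started from $x$ at step $l$. Write $(X_k,a_k)$ when $(l,x)=(0,X_0)$, and put
$$z_k=1+|X_k|,\qquad\sigma_k^i=\sigma^i(X_k,u_k,a_k),$$
$$Y_k=\nabla V_k(X_k),\quad P_k=\nabla^2V_k(X_k),\quad\bar Y_k=\mathbb E_kY_{k+1},\quad\bar P_k=\mathbb E_kP_{k+1}.$$
Finally, let $\Phi_k=I+\tau A^0(u_k)+\sum_iA^i(u_k)\Delta_k^i$ and $\Phi_{l,k}=\Phi_{k-1}\cdots\Phi_l$. Gronwall's lemma gives
$$\mathbb E|\Phi_{l,k}-I|^2+|\mathbb E\Phi_{l,k}-I|\le C(k-l)\tau.$$

**Step 1: A Hessian inequality.** Let $\partial_\xi$ denote the derivative in $x$ in the direction $\xi$. We claim that, for $l\le k\le n$,
$$\begin{aligned}\xi^\top\nabla^2V_l(x)\xi&+\kappa\,\mathbb E\sum_{j=l}^{k-1}\tau|\partial_\xi a_j^{l,x}|^2\\&\le\mathbb E\big[(\Phi_{l,k}\xi)^\top\nabla^2V_k(X^{l,x}_k)\,\Phi_{l,k}\xi\big]+C(k-l)\tau|\xi|^2.\end{aligned}\tag{A.1}$$

Let $\mathcal J(x,b)$ be the cost of an adapted control $b$ over steps $l,\dots,k-1$, started at $x$, with terminal cost $V_k$. Strong convexity in $b$ gives
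$$V_l(x\pm s\xi)+\frac\kappa2\,\mathbb E\sum_{j=l}^{k-1}\tau|a_j^{l,x\pm s\xi}-a_j^{l,x}|^2\le\mathcal J(x\pm s\xi,a^{l,x}).$$
The states on the right are $X_j^{l,x}\pm s\Phi_{l,j}\xi$. Add the two inequalities, subtract $2V_l(x)=2\mathcal J(x,a^{l,x})$, divide by $s^2$, and let $s\to0$. Since $|\nabla_x^2L|\le C$, this proves (A.1).

Taking $k=n$ gives
$$0\preceq\nabla^2V_l\preceq CI,\qquad\mathbb E\sum_{j\ge l}\tau|\partial_\xi a_j^{l,x}|^2\le C|\xi|^2.\tag{A.2}$$

**Step 2: Stability of the optimal action.** Gaussian integration by parts gives $\mathbb E_k[Y_{k+1}\Delta_k^i]=\tau\bar P_k\sigma_k^i$. The first-order condition therefore says that $a_k$ is the critical point of the $\kappa$-strongly convex function
$$\Psi_k(a)=L(X_k,u_k,a)+\bar Y_k\cdot B^0(u_k)a+\tfrac12\sum_i\sigma^i(X_k,u_k,a)^\top\bar P_k\,\sigma^i(X_k,u_k,a).$$
Here $\bar Y_k$ and $\bar P_k$ are held fixed. Hence
$$\kappa|a_k|\le|\nabla\Psi_k(0)|\le C(z_k+|\bar Y_k|)\le C(z_k+\sqrt\tau\,|a_k|).$$
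For small $\tau$ we obtain $|a_k|+|\bar Y_k|+|\sigma_k^i|\le Cz_k$. The standard moment estimates for coefficients of linear growth now give
$$\mathbb E\max_kz_k^4\le C,\qquad\mathbb E|X_k-X_l|^2\le C(k-l)\tau.$$

By the envelope theorem and the same integration by parts,
$$Y_k=\tau\nabla_xL(X_k,u_k,a_k)+\mathbb E_k[\Phi_k^\top Y_{k+1}]=\bar Y_k+O(\tau z_k).$$
Also $\mathbb E_k|Y_{k+1}-\bar Y_k|^2\le C\tau z_k^2$, because $\nabla V_{k+1}$ is $C$-Lipschitz. Summing these martingale differences gives $\mathbb E|\bar Y_k-\bar Y_l|^2\le C(k-l)\tau$.

We next show that, for $l<k<n$,
$$|a_k-a_l|^2\le C\Big(|X_k-X_l|^2+|\bar Y_k-\bar Y_l|^2+z_l^2|\bar P_k-\bar P_l|^2+z_l^2|u_k-u_l|\Big).\tag{A.3}$$
Strong convexity gives
$$\kappa|a_k-a_l|^2\le(\Psi_l-\Psi_k)(a_k)-(\Psi_l-\Psi_k)(a_l).$$
Let $\tilde\Psi$ be $\Psi_l$ with $u_l$ replaced by $u_k$, and put $z=z_l+|X_k-X_l|$. On the segment $[a_l,a_k]$ we have $|a|\le Cz$. On this segment,
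$$|\Psi_l-\tilde\Psi|\le Cz^2|u_k-u_l|,$$
and, since $|\nabla_a\nabla_xL|\le C$,
$$|\nabla(\tilde\Psi-\Psi_k)|\le C\big(|X_k-X_l|+|\bar Y_k-\bar Y_l|+z|\bar P_k-\bar P_l|\big).$$
Young's inequality gives (A.3) with $z$ in place of $z_l$. As $\bar P$ and $u$ are bounded, the difference is absorbed by $|X_k-X_l|^2$.

**Step 3: Quadratic variation of the Hessian.** Put
$$q_k=\mathbb E_k|P_{k+1}-\bar P_k|^2,\qquad\theta_k=\tau+q_k+|\bar P_k-P_k|,\qquad\Theta_{l,k}=\sum_{j=l}^k\theta_j.$$
Apply (A.1) over one step, and split $P_{k+1}=\bar P_k+(P_{k+1}-\bar P_k)$. By Cauchy–Schwarz,
$$P_k\preceq\mathbb E_k[\Phi_k^\top P_{k+1}\Phi_k]+C\tau I\preceq\bar P_k+\epsilon_kI,\qquad\epsilon_k=C(\tau+\sqrt{\tau q_k}).$$
So $S_k=\bar P_k-P_k+\epsilon_kI$ is positive semidefinite. From $\operatorname{tr}(P_kS_k)\ge0$ we get
$$\mathbb E_k|P_{k+1}|^2-|P_k|^2\ge q_k+2\operatorname{tr}\big(P_k(\bar P_k-P_k)\big)\ge q_k-C\epsilon_k\ge\tfrac12q_k-C\tau.$$
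From $|S_k|\le\operatorname{tr}S_k$ we get
$$|\bar P_k-P_k|\le\operatorname{tr}(\bar P_k-P_k)+C(\tau+q_k).$$
Both inequalities telescope under $\mathbb E_l$, and $P$ is bounded. Thus $\mathbb E_l\sum_{k\ge l}\theta_k\le C$ for every $l$. Consequently,
$$\mathbb E\Big(\sum_k\theta_k\Big)^2\le2\,\mathbb E\sum_l\theta_l\,\mathbb E_l\sum_{k\ge l}\theta_k\le C.$$

Fix a lag $1\le p<n$ and put $h=p\tau$. Each $\theta_j$ occurs in at most $p+1$ of the sums $\Theta_{l,l+p}$. Hence
$$\sum_{l<n-p}\tau\,\mathbb E[z_l^2\Theta_{l,l+p}]\le2h\,\mathbb E\Big[\max_kz_k^2\sum_j\theta_j\Big]\le Ch.\tag{A.4}$$

Write $P_{k+1}-P_l=Z+Z'$, where $Z=\sum_{j=l}^k(P_{j+1}-\bar P_j)$ and $Z'=\sum_{j=l}^k(\bar P_j-P_j)$. Since $Z+Z'$ is bounded, $|Z+Z'|^2\le|Z|^2+C|Z'|$. Therefore
$$\mathbb E_l|P_{k+1}-P_l|^2+|\mathbb E_l(P_{k+1}-P_l)|\le C\,\mathbb E_l\Theta_{l,k}.\tag{A.5}$$
By Jensen's inequality, also $\mathbb E_l|\bar P_k-\bar P_l|^2\le C\,\mathbb E_l\Theta_{l,k}$. Insert this into (A.3), and use (A.4) and the affine form of $\sigma$. We obtain
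$$\sum_{l<n-p}\tau\,\mathbb E\big[|a_{l+p}-a_l|^2+|\sigma^i_{l+p}-\sigma^i_l|^2\big]\le C(h+\omega(h)).\tag{A.6}$$

**Step 4: Derivatives with respect to the noise.** Fix $i$ and write $D_l=\partial/\partial\Delta_l^i$. For $j\le l$ we have $D_la_j=0$. For $j>l$, the chain rule gives $D_la_j=\partial_\xi a_j^{l+1,x}$, evaluated at $x=X_{l+1}$ and $\xi=\sigma_l^i$. By (A.2),
$$\sum_j\tau\,\mathbb E|D_la_j|^2\le C.\tag{A.7}$$

Let $k=l+p<n$. We compare $D_la_j$ with $D_ka_j$.

First consider $l<j\le k$, where $D_ka_j=0$. Put $\Phi=\Phi_{l+1,k+1}$ and $\delta P=P_{k+1}-P_{l+1}$. Since $P$ is bounded,
$$\big|\mathbb E_{l+1}[\Phi^\top P_{k+1}\Phi]-P_{l+1}\big|\le Ch+|\mathbb E_{l+1}\delta P|+C\,\mathbb E_{l+1}|\delta P|^2.$$
Apply (A.1) from $l+1$ to $k+1$. Together with (A.5) and $h\le\Theta_{l,k}$, it gives
$$\mathbb E_{l+1}\sum_{j=l+1}^k\tau|D_la_j|^2\le Cz_l^2\,\mathbb E_{l+1}\Theta_{l,k}.\tag{A.8}$$

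The derivative of the state starts from $D_lX_{l+1}=\sigma_l^i$ and solves
$$D_lX_{j+1}=\Phi_jD_lX_j+\Big(\tau B^0(u_j)+\sum_{i'}B^{i'}(u_j)\Delta_j^{i'}\Big)D_la_j.$$
By Gronwall's lemma and (A.8),
$$\mathbb E|D_lX_{k+1}-\sigma_l^i|^2\le C\,\mathbb E[z_l^2\Theta_{l,k}].$$

Now consider $j>k$. Here $D_la_j-D_ka_j=\partial_\zeta a_j^{k+1,x}$, evaluated at $x=X_{k+1}$ and $\zeta=D_lX_{k+1}-\sigma_k^i$. Both $x$ and $\zeta$ are known at step $k+1$, so (A.2) gives
$$\sum_{j>k}\tau\,\mathbb E|D_la_j-D_ka_j|^2\le C\,\mathbb E[z_l^2\Theta_{l,k}]+C\,\mathbb E|\sigma_k^i-\sigma_l^i|^2.$$
Add the expectation of (A.8) and sum over $l$. By (A.4) and (A.6),
$$\sum_{l<n-p}\tau\sum_j\tau\,\mathbb E|D_{l+p}a_j-D_la_j|^2\le C(h+\omega(h)).\tag{A.9}$$

**Step 5: Haar–Hermite coefficients.** Let $F$ be a Hilbert-valued step function, equal to $F_l$ on $[l\tau,(l+1)\tau)$. Summing over dyadic intervals $I$ of length $2^{-j}$,
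$$\begin{aligned}\int_0^1|F-\Pi_jF|^2&=\sum_I\frac1{2|I|}\iint_{I\times I}|F(s)-F(t)|^2\,ds\,dt\\&\le\max_{0\le p\tau<2^{-j}}\sum_{l<n-p}\tau|F_{l+p}-F_l|^2.\end{aligned}\tag{A.10}$$
Let $a^\tau$ be the step process with values $a_k$. Then (A.6) and (A.10) bound the first term of (3) for $a^\tau$.

Let $s\mapsto D_sa^\tau$ be the step function with values $(\partial a^\tau/\partial\Delta_l^i)_{i\le d}$. Its coefficient on a Haar function $e$ is $\partial a^\tau/\partial G_e$. Since $h_k'=\sqrt k\,h_{k-1}$,
$$\sum_\nu|\nu|_j\|a_\nu^\tau\|^2=\sum_{e\text{ in level }j}\|\partial a^\tau/\partial G_e\|^2.$$
For $j=0$, this is at most $C$ by (A.7). For $j\ge1$, it is at most the squared norm of $Da^\tau-\Pi_{j-1}Da^\tau$, where the averaging acts in $s$. Now use (A.9), (A.10) and $\omega(2h)\le2\omega(h)$. This proves (3) for $a^\tau$. Step 2 also gives $\mathbb E|a_t^\tau|^2\le C$.

**Step 6: Passage to the limit.** Let $\mathcal A_\tau$ be the space of square-integrable step controls whose $k$-th value is a function of $\Delta_0,\dots,\Delta_{k-1}$. These spaces increase as $\tau$ decreases, and their union is dense in $\mathcal U_1$. Let $J^\tau$ be the mollified discrete cost.

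For $b\in\mathcal A_\tau$, Gronwall's lemma bounds the mean-square Euler error by $C(\tau+\omega(\tau)^2)(1+\|b\|^2)$, both at time $1$ and integrated over time. The original $L$ and $g$ have local Lipschitz constants of linear growth in $(x,a)$. With Assumption 1(3), this gives
$$|J^\tau(b)-J(u,b)|\le C(\sqrt\tau+\omega(\tau))(1+\|b\|^2).$$
Since $a^\tau$ minimizes $J^\tau$ and $\|a^\tau\|\le C$, we get $\limsup_{\tau\to0}J(u,a^\tau)\le J(u,b)$ for every $b$ in the dense union. By (1), $a^\tau\to U^\star(u)$ in $\mathcal U_1$. Each Hermite coefficient converges, and Fatou's lemma finishes the proof. ∎

### A.2 Proofs of the Upper Bounds

The first lemma is the Hölder estimate of [AEKY, Proposition 13], adapted to quadratic growth.

**Lemma A.1.** *In a convex game, $\|U^\star(u)-U^\star(v)\|^2\le C\|u-v\|$ for all $u,v\in\mathcal D$.*

*Proof.* Suppose that $\mathbb E|b_t|^2\le\Gamma$ for almost every $t$. Since $u$ and $v$ are deterministic, Gronwall's lemma and Assumption 1 give $|J(u,b)-J(v,b)|\le C_\Gamma\|u-v\|$.

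For continuous $u,v$, Theorem 7 lets us apply this to $a=U^\star(u)$ and $a'=U^\star(v)$. By (1),
$$\kappa\|a-a'\|^2\le J(u,a')-J(v,a')+J(v,a)-J(u,a)\le C\|u-v\|.$$

For general $u$, take continuous $u^n\to u$ in $\mathcal D$. The sequence $a^n=U^\star(u^n)$ is Cauchy; call its limit $a$. For bounded $b$,
$$J(u,a)=\lim J(u^n,a^n)\le\lim J(u^n,b)=J(u,b).$$
Bounded controls are dense, so $a=U^\star(u)$. The estimate therefore extends to $\mathcal D$. ∎

The second lemma converts subspaces into networks, as in Schwab, Stein and Zech (2023).

**Lemma A.2.** *Let $E_0\subset L^2([0,1];\mathbb R^{d_0})$ and $E_1\subset\mathcal U_1$ have dimensions at most $p$ and $Q$, with $p,Q\ge1$. Suppose that $\operatorname{dist}(u,E_0)\le\delta^2$ and $\operatorname{dist}(U^\star(u),E_1)\le\delta$ for all $u\in\mathcal K\subset\mathcal D$. Then $\operatorname{size}_{C\delta}(\mathfrak G,\mathcal K)\le Cp^4Q$.*

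*Proof.* Let $\pi_0,\pi_1$ be the orthogonal projections onto $E_0,E_1$. Let $\operatorname{clip}$ be the pointwise projection onto $[-1,1]^{d_0}$. By Lemma A.1, the map $F=\pi_1\circ U^\star\circ\operatorname{clip}:E_0\to E_1$ is continuous, and $\|F(\pi_0u)-U^\star(u)\|\le C\delta$ on $\mathcal K$.

Theorem 1 of Zhang, Shen and Yang (2022) states that a continuous real function on a cube in $\mathbb R^p$ can be uniformly approximated, to any accuracy, by a super-expressive network of width $36p(2p+1)$ and depth $11$. Choose orthonormal bases of $E_0$ and $E_1$, and approximate each coordinate of $F$ to accuracy $\delta/\sqrt Q$ on a cube containing $\pi_0\mathcal K$. Run these networks in parallel to form $\mathcal V$, and take $N=1$ in (2). ∎

**Proof of Theorem 3(i).** Fix $m=2^\ell$, with $\ell\ge0$ an integer. Define
$$k_j=m\,2^{-\alpha(j-\ell)+\alpha|j-\ell|/2},\qquad\mathcal I=\{\nu:\ |\nu|_j\le k_j\text{ for all }j\}.$$
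Let $u\in\mathcal K_\alpha$ and $a=U^\star(u)$. By Theorem 7 and Markov's inequality,
$$\sum_{\nu\notin\mathcal I}\|a_\nu\|^2\le C\sum_j\frac{2^{-j\alpha}}{k_j}=Cm^{-1-\alpha}\sum_j2^{-\alpha|j-\ell|/2}\le Cm^{-1-\alpha}.$$

We next count $\mathcal I$. The logarithm of the number of multi-indices in $p$ variables with degree at most $k$ is bounded by both $p\log(e(1+k/p))$ and $k\log(e(1+p/k))$. Take $p=d2^j$, and use the first bound for $j\le\ell$ and the second for $j>\ell$. Then
$$\log|\mathcal I|\le C\sum_{j\le\ell}2^j(1+\ell-j)+Cm\sum_{j>\ell}2^{-\alpha(j-\ell)/2}(1+j-\ell)\le Cm.$$

Put $\ell'=\lceil\ell(1+\alpha)/\alpha\rceil$, so that $2^{-\ell'\alpha}\le m^{-1-\alpha}$. By Theorem 7, the process $b=\sum_{\nu\in\mathcal I}(\Pi_{\ell'}a_\nu)H_\nu$ satisfies $\|a-b\|^2\le Cm^{-1-\alpha}$.

The process $b$ need not be predictable, but its orthogonal projection onto $\mathcal U_1$ is at least as close to $a$. That projection lies in
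$$E_1=\operatorname{span}\big\{\mathbf 1_I(t)\,\mathbb E[H_\nu\mid\mathcal F_t]\,v:\ I\text{ dyadic},\ |I|=2^{-\ell'},\ \nu\in\mathcal I,\ v\in\mathbb R^{d_1}\big\},$$
and $\dim E_1\le d_12^{\ell'}e^{Cm}$.

Let $E_0$ be the range of $\Pi_{\ell'}$. It has dimension $d_02^{\ell'}$, and $\operatorname{dist}(u,E_0)\le m^{-1-\alpha}$. Lemma A.2 gives error $Cm^{-(1+\alpha)/2}$ with size $e^{Cm}$. Choose the least $\ell$ for which this error is at most $\varepsilon$. ∎

**Proof of (c)⇒(a)⇒(b) in Theorem 5.** Let $E_0$ be the span of a minimal $c\varepsilon^2$-net of $\mathcal K$, and let $E_1$ be the span of the responses to that net. Lemmas A.1 and A.2 give (c)⇒(a). The implication (a)⇒(b) follows from $\operatorname{rk}_\varepsilon\le\operatorname{size}_\varepsilon$. ∎

**Proof of the upper bound in Theorem 6.** Keeping the first $p=O(\log(1/\delta))$ coordinates moves a point of $\mathcal B_r$ by at most $\delta/2$. Round these coordinates towards zero on a grid of mesh $\delta/(2\sqrt p)$. This gives
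$$\log\mathcal N(\mathcal B_r,\delta)\le\sum_{i\le p}\big(\log\tfrac1\delta-ri\big)_++O(p\log p)\le\frac{1+o(1)}{2r}\log^2\frac1\delta.$$
Take $\delta=c\varepsilon^2$. Apply Lemmas A.1 and A.2 with $E_0=\operatorname{span}(\chi_1,\dots,\chi_p)$ and with $E_1$ spanned by the responses to a minimal $\delta$-net. ∎

### A.3 Proof of Proposition 8

**Step 1: Construction of $R$.** We use Whitney's extension theorem in the following form (Stein, 1970, Chapter VI, Theorem 4). Let $\Gamma\subset\mathbb R^3$ be closed. Suppose that $R_0:\Gamma\to\mathbb R$ and $R_1:\Gamma\to\mathbb R^3$ are bounded by $M$ and satisfy
$$|R_1(p)-R_1(q)|\le M|p-q|,\qquad|R_0(q)-R_0(p)-R_1(p)\cdot(q-p)|\le M|p-q|^2.$$
Then some $R\in C^1(\mathbb R^3)$ has $R=R_0$ and $\nabla R=R_1$ on $\Gamma$. Moreover, $|R|$, $|\nabla R|$ and $\operatorname{Lip}(\nabla R)$ are at most $C_WM$, for an absolute constant $C_W\ge1$.

Let $\Gamma$ be the graph of $\psi$, and put $R_0(x,u,y)=-y^2/2$ and $R_1(x,u,y)=(0,0,-y)$. The two left-hand sides above equal $|y-y'|$ and $|y-y'|^2/2$. Since $|y|\le\eta$ and $|y-y'|\le3\eta|p-q|$, the hypotheses hold with $M=3\eta$ when $\eta\le\frac13$. The choice $\eta=1/(6C_W)$ gives the required $R$.

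**Step 2: Verification of Assumption 1.** The function $\Lambda(u,b)-|b|^2$ is a maximum of affine functions of $b$, so it is convex in $b$. The function $R+\frac14(x^2+y^2)$ is convex in $(x,y)$. Hence $L-\frac14(|b|^2+y^2)$ is jointly convex in $(x,b,y)$.

Both $\Lambda$ and $R$ are $1$-Lipschitz in $u$, and $\nabla_xL=2x+\partial_xR$ is Lipschitz in all variables. Taking $v=u$ in the definition of $\Lambda$, and using (4), gives
$$\Lambda(u,b)\ge|b-\phi(u)|^2,\qquad\Lambda(u,\phi(u))=0.\tag{A.11}$$
Thus $\Lambda-\frac12|b|^2\ge-|\phi(u)|^2\ge-2$, and so $L\ge0$. Quadratic growth is clear.

**Step 3: The minimizer.** Itô's formula gives $\mathbb E[\frac12X_1^2+\int_0^1X_t^2\,dt]=\frac12\|b\|^2$. Therefore
$$J(u,a)=3+\mathbb E\int_0^1\Big(\Lambda(u_t,b_t)+\tfrac12y_t^2+R(X_t,u_t,y_t)\Big)dt.$$
By (5), the strongly convex function $y\mapsto\frac12y^2+R(x,u,y)$ has minimum $0$, attained at $\psi(x,u)$. Together with (A.11), this shows that $J\ge3$, with equality for the control (6). ∎

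### A.4 Proofs of the Lower Bounds

**Lemma A.3.** *Let $\frac12\le t_0<1$, $0<\rho\le\frac1{128}$, $0<w\le1$ and $j\ge1$. Suppose that $u^1,\dots,u^M\in\mathcal K\subset\mathcal D$ satisfy:*

1. *$\int_0^{t_0}|\phi(u_s^p)-\phi(u_s^q)|^2\,ds\ge\rho$ for $p\ne q$;*
2. *$w_j(u_t^p)\ge w$ for all $p$ and all $t\ge t_0$;*
3. *$64Mw^{-2}\le\exp(4^j\rho/16)$.*

*Then $\operatorname{rk}_\varepsilon(\mathfrak G[\phi],\mathcal K)\ge M/2$ whenever $\varepsilon\le\eta w\sqrt{1-t_0}/8$.*

*Proof.* Put $\lambda=2^j$, $\gamma=\exp(-\lambda^2\rho/16)$ and $\delta=\frac12\eta w\sqrt{1-t_0}$. Then $M\gamma\le w^2/64$ and $\varepsilon\le\delta/4$. Write $X^p=X^{u^p}$. In complex $L^2(\Omega\times[0,1])$, define
$$F_t^p=\psi(X_t^p,u_t^p),\qquad T_t^q=(1-t_0)^{-1/2}\,\mathbf 1_{t\ge t_0}\,e^{\mathrm i\lambda X_t^q}.$$

For real $\mu$, formula (6) gives
$$\mathbb Ee^{\mathrm i(\mu X_t^p-\lambda X_t^q)}=\exp\Big(-\frac12\int_0^te^{2(s-t)}|\mu\phi(u_s^p)-\lambda\phi(u_s^q)|^2\,ds\Big).\tag{A.12}$$
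Let $t\ge t_0$ and $\mu\in\{\pm2^k:k\ge1\}$. If $\mu\ne\lambda$, then (4) gives $|\mu\phi(u)-\lambda\phi(v)|\ge\lambda/8$ for all $u,v$. If $\mu=\lambda$ and $p\ne q$, hypothesis 1 applies. In both cases (A.12) lies in $(0,\gamma]$, because $2e^2<16$. In the remaining case it equals $1$.

Expand the cosines in $\psi$ and use $\sum_kw_k\le1$. For $p\ne q$ we obtain
$$\langle F^p,T^p\rangle\ge\delta,\qquad|\langle F^p,T^q\rangle|\le2\gamma\delta/w,\qquad|\langle T^p,T^q\rangle|\le\gamma.$$
It follows that $\sum_{q\ne p}|\langle F^p,T^q\rangle|^2\le\delta^2/16$. The Gram matrix of the unit vectors $T^q$ has operator norm at most $1+M\gamma\le2$. Hence $\sum_q|\langle F,T^q\rangle|^2\le2\|F\|^2$ for every $F$.

Let $E$ be a subspace within distance $\varepsilon$ of every $U^\star(u^p)$. Taking last coordinates, we find processes $\hat F^p$ in a space of dimension at most $\dim E$, with $\|\hat F^p-F^p\|\le\delta/4$. The matrix $(\langle\hat F^p,T^q\rangle)_{p,q}$ has rank at most $\dim E$. Each of its rows is within $(1+\sqrt2)\delta/4<\delta/\sqrt2$ of the corresponding row of $\operatorname{diag}(\langle F^p,T^p\rangle)$.

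All singular values of this diagonal matrix are at least $\delta$. The Eckart–Young theorem gives $(M-\dim E)\,\delta^2\le M\delta^2/2$. ∎

**Proof of Theorem 3(ii).** Let $m\ge8$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are $M=\lceil2^{m/8}\rceil$ subsets of $\{1,\dots,m\}$ whose pairwise symmetric differences have at least $m/8$ elements.

Let $j$ be the least integer with $4^j\ge2^{18}m^{1+\alpha}$, and let $I_i=(\frac{i-1}{2m},\frac i{2m})$. For each chosen subset $S$, define
$$u_t^S=\max\Big\{2^{-j},\ \operatorname{dist}\Big(t,\ [0,1]\setminus\bigcup_{i\in S}I_i\Big)^\alpha\Big\}.$$
Then $u^S\in\mathcal K_\alpha$, and $u^S=2^{-j}$ on $[\frac12,1]$. So hypothesis 2 of Lemma A.3 holds with $t_0=\frac12$ and
$$w=2^{-j-2}\ge2^{-12}m^{-(1+\alpha)/2}.$$

Let $i\in S\setminus S'$. On the middle half of $I_i$, we have $u^S\ge m^{-\alpha}/8$ and $u^{S'}=2^{-j}\le m^{-\alpha}/32$. There $|\phi(u^S)-\phi(u^{S'})|^2\ge2^{-9}m^{-\alpha}$. Over the symmetric difference of $S$ and $S'$, these middle halves have total length at least $\frac1{32}$. So hypothesis 1 holds with $\rho=2^{-14}m^{-\alpha}$.

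Finally, $4^j\rho/16\ge m$ and $64Mw^{-2}\le2^{30}m^2M$. Hence hypothesis 3 holds once $m$ exceeds an absolute constant. Lemma A.3 gives
$$\operatorname{rk}_\varepsilon(\mathfrak G_1,\mathcal K_\alpha)\ge2^{m/8-1}\qquad\text{for }\varepsilon\le c_1m^{-(1+\alpha)/2},$$
with $c_1=2^{-16}\eta$. Take $m=\lfloor(c_1/\varepsilon)^{2/(1+\alpha)}\rfloor$. ∎

**Proof of (b)⇒(c) in Theorem 5.** Let $s>0$ be small. Choose $M=\min\{\mathcal N(\mathcal K,s),\lfloor e^{1/s}\rfloor\}$ points of $\mathcal K$ at pairwise distance at least $s$. Put $t_0=1-s^2/8$. Since the controls are bounded by $1$, distinct points satisfy $\int_0^{t_0}|u^p-u^q|^2\ge s^2/2$. So hypothesis 1 of Lemma A.3 holds in $\mathfrak G_1$ with $\rho=s^2/128$.

Choose $j$ with $s^{-2}\le2^j<2s^{-2}$, and put $w=j^{-2}2^{-j}$. Hypothesis 2 holds for every control. Since $4^j\rho/16\ge2^{-11}s^{-2}$, hypothesis 3 holds for small $s$. Also $s^4\le\eta w\sqrt{1-t_0}/8$ for small $s$. Thus
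$$\operatorname{rk}_{s^4}(\mathfrak G_1,\mathcal K)\ge\tfrac12\min\{\mathcal N(\mathcal K,s),\lfloor e^{1/s}\rfloor\}.$$
If the left side is polynomially bounded in $1/s$, then so is $\mathcal N(\mathcal K,s)$. ∎

**Proof of the lower bound in Theorem 6.** Fix a power of two $s\le\frac14$ and put $t_0=1-s$. Call an index $i$ *early* if $\chi_i$ is supported in $[0,t_0]$. At most $2sx+O_s(1)$ of the indices $i\le x$ are not early.

For $\delta>0$, consider the points of $\mathcal B_r$ with $\beta_i\in\sqrt i\,\delta\,\mathbb Z$ for early $i$, and $\beta_i=0$ otherwise. Since $\sup|\chi_i|\le\sqrt i$, these points are $\delta$-separated in $L^1[0,t_0]$. So hypothesis 1 of Lemma A.3 holds in $\mathfrak G_2$ with $\rho=c\delta$. Their number $M$ satisfies $\log M=O(\log^2(1/\delta))$ and
$$\log M\ge\sum_{i\text{ early}}\Big(\log\frac{c_re^{-ri}}{\sqrt i\,\delta}\Big)_+\ge\frac{1-2s-o(1)}{2r}\log^2\frac1\delta.$$

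Given a small $\varepsilon$, let $j$ be the largest integer with $\varepsilon\le\eta j^{-2}2^{-j}\sqrt s/8$. Put $w=j^{-2}2^{-j}$ and $\delta=j^34^{-j}$, so that $\delta=\varepsilon^{2+o(1)}$. Hypothesis 2 holds for every control. Hypothesis 3 holds for small $\varepsilon$, because $4^j\rho=cj^3$ while $\log(64Mw^{-2})=O(j^2)$. Therefore
$$\log\operatorname{rk}_\varepsilon(\mathfrak G_2,\mathcal B_r)\ge\frac{2(1-2s)-o(1)}r\log^2\frac1\varepsilon.$$
Let $\varepsilon\to0$ and then $s\to0$. ∎
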